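# An Exact First-Order Formula for the Optimal Adversarial Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training minimizes the worst loss over a ball around each input. A much cheaper alternative penalizes input gradients at the clean inputs. The two objectives agree to first order as the radius vanishes, but their relation at a fixed radius in high dimension has remained open. We determine this relation for log-concave inputs, for every norm, radius and label distribution. The optimal adversarial risk over all predictors is *exactly* the minimum of an objective that uses only values and first derivatives at clean inputs. The inner maximization is replaced by one extra scalar input to the model. The same holds for the whole tradeoff between standard and adversarial risk. Ordinary gradient regularization is a special case: in binary classification it is within a factor 1.78 of the optimal robust error, and no choice of its weight makes it exact. For i.i.d. features with a continuous positive density, log-concavity is necessary. Finally, for Gaussian inputs and noise-stable labels, we estimate the optimal robust error to any fixed accuracy in time polynomial in the dimension, in any norm.

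**Keywords.** Adversarial risk, Gradient regularization, Log-concave measures, Optimal transport

## 1 Introduction

Accurate predictors can often be misled by small changes to their inputs [SZS+14]. The standard remedy is to minimize the largest loss over a norm ball around each example [MMS+18]. Computing this loss is NP-hard for ReLU networks [KBD+17], so many methods linearize it. They take one gradient step [GSS15], or penalize the dual norm of the input gradient [RD18, FO19].

For a given model the linearization can fail completely. A model may be flat at nearly every data point and still have an adversarial example next to each of them, which is known as gradient masking [ACW18]. It is less clear whether the two *optimization problems* disagree. Bungert and Stinson [BS24, Section 1] observe that the known connection is asymptotic in the radius $\varepsilon$ and does not relate the minimizers of the two problems. Their own results also concern $\varepsilon\to0$. At a fixed radius there is reason to expect no connection: an $\ell_\infty$ ball has Euclidean radius $\varepsilon\sqrt d$, and it reaches regions that the data almost never visit. We address the following questions.

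> *Can derivatives at clean inputs determine the best achievable adversarial risk at a fixed radius? How much does ordinary gradient regularization lose, and does the loss grow with the dimension? Which property of the data decides this?*

**Contributions.** We formulate the problem in Section 2 and answer these questions for log-concave inputs. The norm, the radius and the conditional law of the label are arbitrary.

- We give an exact first-order formula for the optimal adversarial risk, covering regression and multiclass classification (Section 3.1). It rests on a repair theorem: a model that satisfies a differential inequality on average can be changed slightly so that it is robust on whole balls.
- We obtain the entire tradeoff between standard and adversarial risk in the same way. Near-minimizers of the first-order objective are close to near-minimizers of the adversarial one (Section 3.2).
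- We show that ordinary gradient regularization determines the optimal adversarial risk up to a universal constant. For classification, the smallest weight that gives an upper bound is $2\varepsilon$, twice the weight suggested by Taylor expansion (Section 3.3).
- We show that for i.i.d. features that are not log-concave, the formula can fail by a factor exponential in the dimension (Section 3.4).
- For Gaussian inputs, we estimate the optimal robust error by a convex program of polynomial size, without computing any adversarial example (Section 3.5).

The repair theorem is an existence result. We do not give an efficient way to evaluate the repaired predictor, and our algorithm returns only the optimal *value*.

## 2 Problem formulation

Let $(x,y)$ be a random pair in $\mathbb R^d\times\mathbb R$, and let $\mu$ be the law of $x$. Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, a radius $\varepsilon>0$, and put $K=\{\delta:\|\delta\|\le\varepsilon\}$. A predictor is a Borel function $g:\mathbb R^d\to\mathbb R$.

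**Definition 2.1 (Log-concave setting).** The measure $\mu$ has a log-concave density $\rho$. An exponent $p\in[1,\infty)$ is fixed. The loss $\ell(v,y)\ge0$ is Borel, is 1-Lipschitz and quasi-convex in $v$, and satisfies $\|\ell(0,y)\|_{L^p}<\infty$.

This includes Gaussian inputs with any nonsingular covariance and uniform inputs on any convex body.

**Standard risk.** The risk on clean inputs is
$$\mathsf{SR}(g)=\|\ell(g(x),y)\|_{L^p}.$$

**Adversarial risk.** The risk under attack, and its optimal value, are
$$\mathsf{AR}(g)=\Big\|\sup_{\delta\in K}\ell(g(x+\delta),y)\Big\|_{L^p},\qquad \mathsf{AR}^*=\inf_g\mathsf{AR}(g).$$
The supremum is universally measurable, so this is well defined.

The hinge and logistic risks are obtained with $p=1$. The choice $\ell=|v-y|$, $p=2$ gives the square root of the usual quadratic risk. By *binary classification* we mean $y\in\{0,1\}$, $\ell=|v-y|$ and $p=1$. In that case $\mathsf{AR}^*$ is the least robust misclassification probability, because thresholding $g$ at a uniform level in $(0,1)$ gives expected robust error at most $\mathsf{AR}(g)$.

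For an affine predictor with slope $w$, the inner maximum has the closed form
$$\max_{\delta\in K}|y-g(x+\delta)|=|y-g(x)|+\varepsilon\|w\|_*.\tag{2.1}$$
See [JSH20] for the Euclidean norm and [RZBS23] for general norms.

**First-order objective.** We give the model an additional input $t\in[-1,1]$.

**Definition 2.2 (Profiles).** A *profile* is a locally Lipschitz function $(t,x)\mapsto u_t(x)$ on $[-1,1]\times\mathbb R^d$ with $u_{-1},u_0,u_1\in L^p(\mu)$. Its fit and penalty are
$$\mathsf{Fit}(u)=\big\|\max\{\ell(u_{-1}(x),y),\ \ell(u_1(x),y)\}\big\|_{L^p},$$
$$\mathsf{Pen}(u)=\Big(\int_{-1}^1\mathbb E\big(\varepsilon\|\nabla u_t(x)\|_*-\partial_tu_t(x)\big)_+^p\,dt\Big)^{1/p}.$$

Here $\nabla$ is the gradient in $x$. One should read $u_0(x)$ as the prediction and $[u_{-1}(x),u_1(x)]$ as the range it claims to stay in under attack. The penalty asks that $u_t$ grow in $t$ at least as fast as an adversary moving at speed $\varepsilon$ could change it. Both terms are evaluated only at $x\sim\mu$, and both are convex in $u$ when $\ell$ is convex.

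## 3 Main Results

Sections 3.1 to 3.3 assume the setting of Definition 2.1. Section 3.4 examines what happens without log-concavity, and Section 3.5 specializes to Gaussian inputs.

### 3.1 An exact formula for the optimal adversarial risk

Our first theorem says that the range claimed by a profile is valid for some predictor, up to an error bounded by the penalty. It is proved in Section 6.4.

**Theorem 3.1 (Repair).** *Let $u$ be a profile and $\zeta>0$.*

*(a) There are a bounded continuous predictor $g$ and a Borel function $r\ge0$ with $\|r\|_{L^p}\le\mathsf{Pen}(u)+\zeta$ such that*
$$u_{-1}(x)-r(x)\le g(x+\delta)\le u_1(x)+r(x)\qquad\text{for all }x\in\mathbb R^d,\ \delta\in K.\tag{3.1}$$

*(b) One can require in addition that $|g-u_0|\le r$, with $\|r\|_{L^p}\le2^{1/p}\,\mathsf{Pen}(u)+\zeta$.*

The predictor $g$ is constructed without reference to the labels. Some repair is unavoidable. For $d\ge2$ and $p=1$, adding very narrow spikes to $u$ on an $\varepsilon$-net barely changes the fit or the penalty, but it destroys the robustness of $u_0$.

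The repair theorem gives one half of our main result, which is proved in Section 6.5.

**Theorem 3.2 (Exact formula).**

*(a) For every $\kappa\ge1$,*
$$\mathsf{AR}^*=\inf_u\ \big\{\mathsf{Fit}(u)+\kappa\,\mathsf{Pen}(u)\big\}.\tag{3.2}$$

*(b) Let $y\in\{1,\dots,m\}$ and $p=1$. The infimum of $\mathbb P(\exists\,\delta\in K:G(x+\delta)\ne y)$ over Borel classifiers $G:\mathbb R^d\to\{1,\dots,m\}$ equals*
$$\inf_{u^1,\dots,u^m}\ \mathbb E\min\Big\{1,\ \big(1-u^y_{-1}(x)\big)_++\max_{i\ne y}\big(u^i_1(x)\big)_+\Big\}+\sum_{i=1}^m\mathsf{Pen}(u^i).$$

Every profile therefore certifies an upper bound on $\mathsf{AR}^*$, and these bounds can be arbitrarily tight. They are also easy to check. For $p=\kappa=1$ the objective in (3.2) is the mean of
$$F=\max_\pm\ell(u_{\pm1}(x),y)+2\big(\varepsilon\|\nabla u_t(x)\|_*-\partial_tu_t(x)\big)_+,\qquad t\sim\mathrm{Unif}[-1,1].\tag{3.3}$$
Suppose $F\le B$. By Hoeffding's inequality, with probability at least $1-\beta$, the value $\mathsf{AR}^*$ is at most the average of $F$ over $n$ fresh samples plus $B\sqrt{\log(1/\beta)/(2n)}$. Each sample costs one gradient and two function evaluations.

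### 3.2 Tradeoffs between standard and adversarial risk

Call a pair $(s,a)$ *achievable* if for every $\zeta>0$ some predictor has $\mathsf{SR}\le s+\zeta$ and $\mathsf{AR}\le a+\zeta$. The next theorem, also proved in Section 6.5, describes all achievable pairs and relates the near-minimizers of the two problems.

**Theorem 3.3.**

*(a) A pair $(s,a)$ is achievable if and only if for every $\zeta>0$ some profile satisfies*
$$\mathsf{SR}(u_0)+2^{1/p}\mathsf{Pen}(u)\le s+\zeta,\qquad\mathsf{Fit}(u)+2^{1/p}\mathsf{Pen}(u)\le a+\zeta.$$

*(b) Fix $\lambda\ge0$. Put $\kappa_0=2^{1/p}(1+\lambda)$ and*
$$\mathsf{OPT}=\inf_g\{\lambda\,\mathsf{SR}(g)+\mathsf{AR}(g)\},\qquad J_\lambda(u)=\lambda\,\mathsf{SR}(u_0)+\mathsf{Fit}(u)+2\kappa_0\,\mathsf{Pen}(u).$$
*Then $\inf_uJ_\lambda(u)=\mathsf{OPT}$. If $J_\lambda(u)\le\mathsf{OPT}+\zeta$ with $\zeta>0$, then some predictor $g$ satisfies*
$$\|g-u_0\|_{L^p}\le2\zeta,\qquad\lambda\,\mathsf{SR}(g)+\mathsf{AR}(g)\le\mathsf{OPT}+2\zeta.$$

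### 3.3 The accuracy of ordinary gradient regularization

For a locally Lipschitz $f\in L^p(\mu)$, define
$$\mathsf{GR}(f)=\mathsf{SR}(f)+2^{1/p}\varepsilon\,\big(\mathbb E\|\nabla f(x)\|_*^p\big)^{1/p},\qquad\mathsf{GR}^*=\inf_f\mathsf{GR}(f).$$
This is the objective in (3.2), with $\kappa=1$, for profiles that do not depend on $t$. The two results below are proved in Section 6.6.

**Corollary 3.4.** *Let $\ell=|v-y|$.*

*(a) For every such $f$ and every $\zeta>0$ there is a predictor $g$ with*
$$\Big\|\sup_{\delta\in K}|g(x+\delta)-f(x)|\Big\|_{L^p}\le2^{1/p}\varepsilon\,\big(\mathbb E\|\nabla f\|_*^p\big)^{1/p}+\zeta,$$
*and hence $\mathsf{AR}(g)\le\mathsf{GR}(f)+\zeta$.*

*(b) We have $\mathsf{AR}^*\le\mathsf{GR}^*\le(1+2^{1/p})\,\mathsf{AR}^*$. In binary classification,*
$$\mathsf{AR}^*\le\mathsf{GR}^*\le1.78\,\mathsf{AR}^*.$$

*(c) Suppose also that $f\in C^2$ and that $h=\|\nabla f\|_*$ is in $L^p(\mu)$. Then*
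$$\mathsf{AR}^*\le\big\|\,|y-f(x)|+\varepsilon h(x)\big\|_{L^p}+\varepsilon^2\big(\mathbb E\|\nabla h\|_*^p\big)^{1/p}.$$

By (2.1), the first term in (c) is the adversarial risk of the linearization of $f$. The vector $\varepsilon\nabla h$ is, almost everywhere, the Hessian of $f$ applied to the single-step attack. So the correction needs only the *average* curvature in that one direction, a quantity close to the regularizer of [MFUF19].

**Proposition 3.5.** *Consider binary classification with $d=1$, $y=\mathbb 1\{x>0\}$ and $K=[-\frac12,\frac12]$.*

*(a) If $x$ is uniform on $[-1,1]$, then (3.2) fails for every $\kappa<1$. The inequality $\mathsf{AR}^*\le\mathsf{GR}^*$ fails if the weight $2\varepsilon$ is reduced.*

*(b) If $x$ has density $e^{-|x|}/2$, then $\mathsf{GR}^*\ge\frac e{e-1}\mathsf{AR}^*>1.58\,\mathsf{AR}^*$.*

Thus no weight makes ordinary gradient regularization exact on both examples. The extra input $t$ removes the gap.

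### 3.4 The role of log-concavity

The formula tolerates bounded changes of density. Suppose the input law lies between $c\mu$ and $C\mu$ for a log-concave $\mu$. Applying Theorem 3.1 to $\mu$ shows that (3.2) holds for $\kappa\ge(C/c)^{1/p}$, since the other inequality uses only absolute continuity. A weight independent of the dimension, however, requires log-concavity in the following sense. The proof is in Section 6.7.

**Theorem 3.6.** *Let $\nu$ be a continuous positive probability density on $\mathbb R$ that is not log-concave. There are $C,c>0$ with the following property. For every even $d$ there are a norm and a binary classification problem with $x\sim\nu^{\otimes d}$ and $\varepsilon=1$ such that $\mathsf{AR}^*>0$ and*
$$\inf_u\{\mathsf{Fit}(u)+\kappa\,\mathsf{Pen}(u)\}\le C\kappa\,e^{-cd}\,\mathsf{AR}^*\qquad\text{for all }\kappa\ge1.$$

### 3.5 Estimating the optimal robust error in high dimension

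Consider binary classification with Gaussian inputs of known mean and covariance. Whitening the input only changes the norm, so we take $x\sim\mathsf N(0,I_d)$. Let $\eta(x)=\mathbb P(y=1\mid x)$, and let
$$T_\tau f(x)=\mathbb E_{z\sim\mathsf N(0,I_d)}\,f\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,z\big)$$
be the Ornstein–Uhlenbeck operator. Write $K_R$ for the intersection of $K$ with the centered Euclidean ball of radius $R$, and $\mathsf{AR}^*_R$ for the optimal risk against $K_R$. The next theorem is proved in Section 6.8.

**Theorem 3.7.**

*(a) For all labels and all $R>0$, we have $\mathsf{AR}^*-e^{-R^2/2}\le\mathsf{AR}^*_R\le\mathsf{AR}^*$.*

*(b) Let $\tau,\zeta\in(0,\frac12)$ be given, with $\mathbb E|\eta-T_\tau\eta|\le\zeta$. There is an algorithm that, with probability at least $0.9$, returns $\mathsf{AR}^*$ to within $6\zeta$. It uses*
$$(d+1)^{O\left(\frac1\tau\log\frac1{\tau\zeta}\right)}$$
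*samples, arithmetic operations, and maximizations of linear functions over $K_R$, where $R=\sqrt{2\log(1/\zeta)}$. The implied constant is universal.*

Suppose $\eta$ is $\Gamma$-Lipschitz, or is the indicator of a set of Gaussian surface area at most $\Gamma$, where $\Gamma\ge1$. Then $\mathbb E|\eta-T_\tau\eta|=O(\Gamma\sqrt\tau)$; see [KOS08] for the second case. The cost is therefore $(d+1)^{\widetilde O(\Gamma^2/\zeta^2)}$, uniformly in the norm and the radius. For $\ell_\infty$ attacks with any covariance, each linear maximization is a second-order cone program.

## 4 Further Related Work

The first-order expansion of the adversarial risk is discussed in [FO19] and made rigorous for residual networks in [GG22]. Bungert, García Trillos and Murray [BGM23] write adversarial training exactly as a regularized problem, but their regularizer is nonlocal and still contains a supremum over the ball. Its convergence to a local perimeter, in fixed dimension as $\varepsilon\to0$, is proved in [BS24]. Gradient-based guarantees at a fixed radius, such as [HA17, FO19], need control of the gradient or the linearization error throughout the ball. To our knowledge, (3.2) is the first exact formula for $\mathsf{AR}^*$ at a fixed radius, for arbitrary labels, that is local in $x$.

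Dual descriptions of $\mathsf{AR}^*$ by optimal transport appear in [BCM19, PJ20, FN24], and our Lemma 6.1 is a duality of this type. Feasible points of these duals give lower bounds, whereas profiles give upper bounds. Closed forms are known for mixtures of two or three Gaussians [BCM19, DWR20, DHHR23]. Lange, Marcussen and Vasilyan [LMV26] learn classifiers with small Euclidean boundary volume under Gaussian inputs. They output a predictor, while Theorem 3.7 gives the optimal value in every norm. Randomized smoothing, the usual way to repair a given model, loses a polynomial factor in $d$ for $\ell_\infty$ attacks [BDMZ20].

Our analytic tools are classical. Displacement convexity is due to McCann [McC97], and the pointwise Jacobian argument is that of [McC97, CMS01]. Its extension to convex costs is developed in [GM96, CGH04, AGS08], and quadratic transport under a convex constraint is studied in [JS12]. Density bounds along the interpolation are used to control Sobolev norms and transport densities in [Loe06, San09]. The differential inequality in our penalty comes from the evolution equation for morphological dilation [BM94]. Penalties of this kind are dual to transport with congestion [CMS16, MN22]. Ferreira Pinto [Fer24] uses transport in constrained directions to bound the distance to monotonicity by a gradient penalty. The step of smoothing and then truncating in Section 6.8 is taken from [FKV20].

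## 5 Sketch and roadmap of the proof

The difficulty in Theorem 3.1 is that the penalty sees only typical points, while (3.1) concerns all points of every ball.

**Step I: Reduction to transport plans (Section 6.2).** A predictor satisfying (3.1) exists when the claimed ranges at $x$ and $x'$ are compatible for all pairs with intersecting balls. By duality, the only obstruction to a small correction $r$ is a measure $\pi$ on such pairs, with marginals controlled by $\mu$, for which $\int(u_{-1}(x)-u_1(x'))\,d\pi$ is large.

**Step II: Rerouting the plan (Section 6.3).** The segments joining the pairs of $\pi$ may run through regions of negligible mass. But the integral depends only on the marginals of $\pi$, so we may pair the same points differently. Log-concavity provides a pairing that obeys the same norm constraint and whose intermediate points are also controlled by $\mu$.

**Step III: Integration along the new segments (Section 6.4).** Along each segment, $u_{-1}(x)-u_1(x')$ is at most the integral of $(\varepsilon\|\nabla u\|_*-\partial_tu)_+$. By Step II, the total over all segments is bounded by $\mathsf{Pen}(u)$.

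**Step IV: Deducing the remaining results (Sections 6.5 to 6.8).** The maxima and minima of a Lipschitz predictor over growing balls form a profile with zero penalty. This gives equality in (3.2). The other results follow from particular choices of profile.

## 6 Proofs

### 6.1 Notations

We write $|\cdot|$ for the Euclidean norm, $q\in(1,\infty]$ for the exponent conjugate to $p$, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Let $\Omega$ be the interior of $\{\rho>0\}$. It is convex and has full measure, so it contains compact convex sets of measure arbitrarily close to one.

Let $L$ be a symmetric convex body. An *$L$-plan* is a finite positive measure $\pi$ on $S\times S$, for some compact convex $S\subset\Omega$, such that:

- $x'-x\in L$ for $\pi$-almost every $(x,x')$;
- its marginals are $s_0\mu$ and $s_1\mu$, with $s_0,s_1\in L^q(\mu)$.

For bounded continuous $a,b$, the *defect* $\mathrm{def}_L(a,b)$ is the least $\Lambda\in[0,\infty]$ such that
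$$\int\big(a(x)-b(x')\big)\,d\pi\le\Lambda\,\|s_0+s_1\|_q\qquad\text{for every nonzero $L$-plan }\pi.$$

### 6.2 Reduction to transport plans

**Lemma 6.1.** *Let $a,b,c$ be bounded continuous functions and $\zeta>0$.*

*(a) There are a bounded continuous $g$ and a Borel $r\ge0$ such that $a(x)-r(x)\le g(x+\delta)\le b(x)+r(x)$ for all $x$ and all $\delta\in K$, and $\|r\|_p\le\mathrm{def}_{2K}(a,b)+\zeta$.*

*(b) One can require in addition that $|g-c|\le r$, with*
$$\|r\|_p\le\big(\mathrm{def}_{2K}(a,b)^p+\mathrm{def}_K(a,c)^p+\mathrm{def}_K(c,b)^p\big)^{1/p}+\zeta.$$

*Proof.* Let $M$ bound $|a|,|b|,|c|$. If a relevant defect is infinite, take $g=0$ and $r=M$. Otherwise fix a compact convex $S\subset\Omega$.

We first claim that for every finite $\Lambda>\mathrm{def}_L(a,b)$ there is a continuous $r\ge0$ on $S$ with $\|r\mathbb 1_S\|_p\le\Lambda$ and
$$a(x)-r(x)\le b(x')+r(x')\quad\text{on the compact set }Z=\{(x,x')\in S^2:x'-x\in L\}.\tag{6.1}$$
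Suppose not. As $r$ ranges over continuous nonnegative functions of norm at most $\Lambda$, the functions $r(x)+r(x')-a(x)+b(x')$ form a convex subset of $C(Z)$. This subset misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a nonzero positive measure $\pi$ on $Z$ with
$$\int r\,d\sigma\le\int\big(a(x)-b(x')\big)\,d\pi=:I\qquad\text{for all such }r,$$
where $\sigma$ is the sum of the marginals of $\pi$.

Applying this to $|r|$ and rescaling shows that $r\mapsto\int r\,d\sigma$ has norm at most $I/\Lambda$ for the $L^p$ norm on $C(S)$. Hence $\sigma=s\mu$ with $0<\|s\|_q\le I/\Lambda$. So $\pi$ is an $L$-plan with $I\ge\Lambda\|s_0+s_1\|_q$. This contradicts the choice of $\Lambda$ and proves the claim.

For (a), take $r$ from the claim with $L=2K$, and define
$$A(z)=\max\Big\{-M,\ \max_{x\in S\cap(z+K)}(a-r)(x)\Big\},\qquad B(z)=\min\Big\{M,\ \min_{x'\in S\cap(z+K)}(b+r)(x')\Big\}.$$
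Extrema over empty sets are omitted. By compactness, $A$ is upper semicontinuous and $B$ is lower semicontinuous. Two points of $z+K$ differ by an element of $2K$, so (6.1) gives $A\le B$.

The insertion theorem [Ton52] states that on a metric space, a continuous function lies between any real upper semicontinuous function and any real lower semicontinuous function above it. Take a continuous $g$ with $A\le g\le B$. The required inequalities hold for $x\in S$. They hold off $S$ if we set $r=2M$ there, because $|g|\le M$. Finally, take $\Lambda$ close to the defect and $\mu(S)$ close to one.

For (b), apply the claim also to $(a,c)$ and to $(c,b)$ with $L=K$. Let $r$ be the maximum of the three functions obtained, so that $r^p$ is at most the sum of their $p$-th powers. For $z\in S$, include $(c-r)(z)$ in the maximum defining $A(z)$ and $(c+r)(z)$ in the minimum defining $B(z)$. Semicontinuity is preserved since $S$ is closed, and the three instances of (6.1) give $A\le B$. Conclude as before. ∎

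### 6.3 Rerouting a transport plan

The next lemma is where log-concavity enters. Its proof is in Appendix A.

**Lemma 6.2.** *For every $L$-plan $\pi$ there is an $L$-plan $\pi^*$ with the same marginals $s_0\mu$, $s_1\mu$ and the following properties.*

*(a) For every $\theta\in(0,1)$, the image of $\pi^*$ under $(x,x')\mapsto(1-\theta)x+\theta x'$ has a density $s_\theta$ with respect to $\mu$. If $q<\infty$, then*
$$\|s_\theta\|_q^q\le(1-\theta)\|s_0\|_q^q+\theta\|s_1\|_q^q.$$
*If $q=\infty$, then $\|s_\theta\|_\infty\le\max\{\|s_0\|_\infty,\|s_1\|_\infty\}$.*

*(b) If $\mu=\mathsf N(0,I_d)$ and $q=\infty$, then*
$$\int e^{|x'-x|^2/8}\,d\pi^*\le\max\{\|s_0\|_\infty,\|s_1\|_\infty\}.$$

### 6.4 Proof of Theorem 3.1

Assume first that $u$ is bounded. Put $Q_t=(\varepsilon\|\nabla u_t\|_*-\partial_tu_t)_+$, with value zero where $u$ is not differentiable. We show that for $-1\le t_0<t_1\le1$,
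$$\mathrm{def}_{(t_1-t_0)K}(u_{t_0},u_{t_1})\le\Big(\int_{t_0}^{t_1}\|Q_t\|_p^p\,dt\Big)^{1/p}.\tag{6.2}$$

Let $\pi$ be a $(t_1-t_0)K$-plan and take $\pi^*$ from Lemma 6.2. Put $\theta(t)=(t-t_0)/(t_1-t_0)$ and $z_t=x+\theta(t)(x'-x)$. The velocity $\dot z$ lies in $K$ for $\pi^*$-almost every pair.

By Rademacher's theorem, $u$ is differentiable outside a Lebesgue null subset of $[-1,1]\times\mathbb R^d$. Each $z_t$ has an absolutely continuous distribution under $\pi^*$. By Fubini's theorem, for almost every pair, $u$ is therefore differentiable at $(t,z_t)$ for almost every $t$. Since $t\mapsto u_t(z_t)$ is Lipschitz,
$$u_{t_0}(x)-u_{t_1}(x')=-\int_{t_0}^{t_1}\big(\partial_tu_t(z_t)+\langle\nabla u_t(z_t),\dot z\rangle\big)\,dt\le\int_{t_0}^{t_1}Q_t(z_t)\,dt.$$
The left side has the same integral under $\pi$ and $\pi^*$, because their marginals agree. Hence
$$\int\big(u_{t_0}(x)-u_{t_1}(x')\big)\,d\pi\le\int_{t_0}^{t_1}\|Q_t\|_p\,\|s_{\theta(t)}\|_q\,dt.$$
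If $p=1$, then $\|s_\theta\|_\infty\le\|s_0+s_1\|_\infty$ and (6.2) follows. If $p>1$, it follows from Hölder's inequality in $t$ and
$$\int_{t_0}^{t_1}\|s_{\theta(t)}\|_q^q\,dt\le\frac{t_1-t_0}2\big(\|s_0\|_q^q+\|s_1\|_q^q\big)\le\|s_0+s_1\|_q^q.$$

Now apply Lemma 6.1 with $(a,b,c)=(u_{-1},u_1,u_0)$. Part (a) follows from (6.2) on $[-1,1]$. For part (b) use also $[-1,0]$ and $[0,1]$. The three $p$-th powers sum to at most $2\,\mathsf{Pen}(u)^p$.

For an unbounded profile, let $\bar u$ be $u$ clipped to $[-M,M]$. Almost everywhere, the derivative of $\bar u$ is zero or equals that of $u$, so $\mathsf{Pen}(\bar u)\le\mathsf{Pen}(u)$. Repair $\bar u$ and add $\max_{t\in\{-1,0,1\}}|u_t-\bar u_t|$ to $r$. The added term tends to zero in $L^p$ as $M\to\infty$. ∎

### 6.5 Proofs for the exact formulas

For a bounded Lipschitz $g$, define its *envelope profile* by
$$U_t(x)=\max_{\delta\in tK}g(x+\delta)\quad(t\ge0),\qquad U_t(x)=\min_{\delta\in|t|K}g(x+\delta)\quad(t\le0).$$
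It is bounded and Lipschitz in $(t,x)$. For $h>0$ and $\delta\in K$,
$$U_t(x)\le U_{t+h}(x+h\delta).\tag{6.3}$$
Indeed, the two balls are nested if $t$ and $t+h$ have the same sign, and they intersect otherwise. Letting $h\downarrow0$ and optimizing over $\delta$ gives $\varepsilon\|\nabla U_t\|_*\le\partial_tU_t$ almost everywhere. Together with quasi-convexity of the loss, this yields
$$\mathsf{Pen}(U)=0,\qquad U_0=g,\qquad\mathsf{Fit}(U)=\mathsf{AR}(g).\tag{6.4}$$
The following lemma, proved in Appendix B, shows that bounded Lipschitz predictors suffice.

**Lemma 6.3.**

*(a) For every bounded Borel $g$ there are uniformly bounded Lipschitz functions $g_n$ such that, for almost every $x$, we have $g_n(x)\to g(x)$ and*
$$\limsup_n\max_{x+K}g_n\le\sup_{x+K}g,\qquad\liminf_n\min_{x+K}g_n\ge\inf_{x+K}g.$$

*(b) If $\mathsf{AR}(g)<\infty$ and $\zeta>0$, some bounded Lipschitz $\tilde g$ has $\mathsf{SR}(\tilde g)\le\mathsf{SR}(g)+\zeta$ and $\mathsf{AR}(\tilde g)\le\mathsf{AR}(g)+\zeta$.*

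#### 6.5.1 Proof of Theorem 3.2

(a) Lemma 6.3(b) and (6.4) show that the right side of (3.2) is at most $\mathsf{AR}^*$. Conversely, repair a profile $u$ by Theorem 3.1(a). By (3.1), quasi-convexity and the Lipschitz property,
$$\ell(g(x+\delta),y)\le\max\{\ell(u_{-1}(x)-r(x),y),\ \ell(u_1(x)+r(x),y)\}\le\max_\pm\ell(u_{\pm1}(x),y)+r(x).$$
Therefore
$$\mathsf{AR}(g)\le\mathsf{Fit}(u)+\|r\|_p.\tag{6.5}$$
Since $\|r\|_p\le\mathsf{Pen}(u)+\zeta$ and $\zeta$ is arbitrary, (3.2) follows.

(b) Repair each $u^i$ to obtain $(g_i,r_i)$. For $\theta\in(0,1)$, let $G_\theta(z)$ be the least $i$ with $g_i(z)>\theta$, or $1$ if there is none. Then $G_\theta=y$ on all of $x+K$ whenever
$$\max_{i\ne y}\big(u^i_1(x)+r_i(x)\big)\le\theta<u^y_{-1}(x)-r_y(x).$$
The set of $\theta\in(0,1)$ violating this has length at most
$$\min\Big\{1,\ \big(1-u^y_{-1}(x)\big)_++\max_{i\ne y}\big(u^i_1(x)\big)_+\Big\}+\sum_ir_i(x).$$
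Averaging over $\theta$ shows that some $G_\theta$ has robust error at most the stated objective plus $m\zeta$.

Conversely, given $G$, apply Lemma 6.3(a) to each $\mathbb 1\{G=i\}$ and take envelope profiles. All penalties vanish. The integrand is at most one, and it tends to zero almost surely on the event that $G=y$ on $x+K$. Bounded convergence completes the proof. ∎

#### 6.5.2 Proof of Theorem 3.3

Theorem 3.1(b) gives a predictor $g$ that satisfies (6.5) and $\mathsf{SR}(g)\le\mathsf{SR}(u_0)+\|r\|_p$. Here $\|r\|_p\le2^{1/p}\mathsf{Pen}(u)+\zeta'$ for any chosen $\zeta'>0$. This proves the "if" direction of (a). It also gives
$$\mathsf{OPT}\le\lambda\,\mathsf{SR}(g)+\mathsf{AR}(g)\le J_\lambda(u)-\kappa_0\,\mathsf{Pen}(u)+(1+\lambda)\zeta'.\tag{6.6}$$
Lemma 6.3(b) and (6.4) give the "only if" direction and $\inf J_\lambda\le\mathsf{OPT}$. With (6.6), we get $\inf J_\lambda=\mathsf{OPT}$.

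Suppose $J_\lambda(u)\le\mathsf{OPT}+\zeta$. Letting $\zeta'\to0$ in (6.6) yields $\kappa_0\,\mathsf{Pen}(u)\le\zeta$. Now choose $\zeta'=\zeta/(1+\lambda)$. Then $\|g-u_0\|_p\le\|r\|_p\le2\zeta$, and (6.6) gives the bound on the risks. ∎

### 6.6 Proofs for gradient regularization

#### 6.6.1 Proof of Corollary 3.4

Part (a) is Theorem 3.1(a) for $u_t=f$, and it implies $\mathsf{AR}^*\le\mathsf{GR}^*$.

For the upper bound in (b), let $U$ be the envelope profile of a bounded Lipschitz $g$, and put $f=\frac12\int_{-1}^1U_t\,dt$. Then $U_{-1}\le f\le U_1$, and almost everywhere
$$\varepsilon\|\nabla f\|_*\le\tfrac12\int_{-1}^1\partial_tU_t\,dt=\tfrac12(U_1-U_{-1})\le\max_\pm|U_{\pm1}-y|.$$
Hence $\mathsf{GR}(f)\le(1+2^{1/p})\mathsf{AR}(g)$, and Lemma 6.3(b) gives the claim.

In binary classification, let $G$ be a $\{0,1\}$-valued predictor. Let $B_i$ be the closed set of points whose open $\varepsilon$-ball lies in $\{G=i\}$. The sets $B_0$ and $B_1$ are at distance at least $2\varepsilon$ in $\|\cdot\|$. Put
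$$c=\frac{\sqrt e-1/2}{\sqrt e-1}<1.78,\qquad\phi'=c-\max\{\phi,1-\phi\},\quad\phi(0)=0.$$
The solution $\phi$ increases and reaches $1$ at time $2\log\frac{c-1/2}{c-1}=1$. Define
$$f(x)=\phi\big(\min\{1,\ \mathrm{dist}(x,B_0)/(2\varepsilon)\}\big),$$
where distances are measured in $\|\cdot\|$ and the distance to the empty set is infinite.

On $B_0\cup B_1$ we have $f=G$, and $\nabla f=0$ almost everywhere. Off this set, $G$ makes a robust error whatever the label is, while almost everywhere
$$|f-y|+2\varepsilon\|\nabla f\|_*\le\max\{\phi,1-\phi\}+\phi'=c.$$
Thus $\mathsf{GR}(f)\le c\,\mathsf{AR}(G)$.

For (c), take $u_t=f+t\varepsilon h$. Its fit is the first term of the bound. Moreover $\varepsilon\|\nabla u_t\|_*-\partial_tu_t\le|t|\,\varepsilon^2\|\nabla h\|_*$ and $\int_{-1}^1|t|^p\,dt\le1$. Apply (3.2). ∎

#### 6.6.2 Proof of Proposition 3.5

For $x\in(-1,0)$, the points $x$ and $x+1$ have different labels and can both be moved to $x+\frac12$. Their robust losses sum to at least one. So $\mathsf{AR}^*\ge\frac12$ in (a), and $\mathsf{AR}^*>0$ in (b).

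(a) Let $f$ rise linearly from $0$ to $1$ on a short interval around the origin. Then $\mathsf{SR}(f)$ is arbitrarily small and $\mathbb E|f'|=\frac12$. The profile $u_t=f$ has penalty $2\varepsilon\,\mathbb E|f'|=\frac12$. Both assertions follow.

(b) The classifier $\mathbb 1\{z>\frac12\}$ has robust error $\mathbb P(0<x\le1)=(1-e^{-1})/2$. To bound $\mathsf{GR}(f)$ from below we may assume $0\le f\le1$ and $\mathbb E|f'|<\infty$. Integration by parts gives $\mathbb Ef'=\mathbb E[f\operatorname{sgn}x]$. Hence
$$\mathsf{GR}(f)\ge\mathbb E[(y-f)\operatorname{sgn}x]+\mathbb E[f\operatorname{sgn}x]=\tfrac12.\qquad∎$$

### 6.7 Proof of Theorem 3.6

The function $\log\nu$ is continuous and not concave. So there are $a\ne b$, with midpoint $m$, and numbers $A,B$ such that
$$\nu(m)^2<B<A<\nu(a)\nu(b).$$
Let $d=2n$, and let $v$ be the vector whose first $n$ entries are $(b-a)/2$ and whose last $n$ entries are $(a-b)/2$. Use the coordinates $x=(m,\dots,m)+\xi v+w$, with $\xi\in\mathbb R$ and $w\perp v$.

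Pair coordinate $i$ with coordinate $n+i$. By continuity, there is $\sigma\in(0,\frac12)$, independent of $n$, such that for $w$ in $W=\{w\perp v:|w|\le\sigma\}$:

- the density of $x$ is at least $A^n$ when $\big||\xi|-1\big|\le\sigma$;
- the density of $x$ is at most $B^n$ when $|\xi|\le\sigma$.

Put $\omega=|v|\,\mathrm{vol}_{d-1}(W)$. Take $y=\mathbb 1\{w\in W,\ \xi>0\}$ and the norm $\|\xi v+w\|=\max\{|\xi|,|w|/\beta\}$, with $\beta>0$ chosen below.

For $w\in W$ and $|\xi+1|\le\sigma$, the points $(\xi,w)$ and $(\xi+2,w)$ have different labels, and their unit balls meet. Therefore $\mathsf{AR}^*\ge2\sigma A^n\omega$, whatever $\beta$ is.

Let $f=\chi(w)\psi(\xi)$, where $\chi$ and $\psi$ are Lipschitz with values in $[0,1]$, $\chi$ is supported in $W$, and $\psi$ increases from $0$ to $1$ within $[-\sigma,\sigma]$. Choose them so that $\mathbb E|f-y|\le B^n\omega$. We have
$$\|\nabla f\|_*=|\partial_\xi f|+\beta|\nabla_wf|,\qquad\mathbb E|\partial_\xi f|\le B^n\omega.$$
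Choose $\beta$ so that $\beta\,\mathbb E|\nabla_wf|\le B^n\omega$. The profile $u_t=f$ then satisfies
$$\mathsf{Fit}(u)+\kappa\,\mathsf{Pen}(u)\le(1+4\kappa)B^n\omega\le\frac{5\kappa}{2\sigma}\Big(\frac BA\Big)^{d/2}\mathsf{AR}^*.\qquad∎$$

### 6.8 Proof of Theorem 3.7

The set $K_R$ is the unit ball of a norm, so all preceding results apply to it.

**Part (a).** The second inequality holds because $K_R\subset K$. For the first, let $g$ be Lipschitz with values in $[0,1]$. Let $a(x)$ and $b(x)$ be its minimum and maximum on $x+K_R$. Then $a(x)\le b(x')$ when $x'-x\in2K_R$, and $a(x)-b(x')\le1$ always. For any $2K$-plan $\pi$, Lemma 6.2(b) and Markov's inequality give
$$\int\big(a(x)-b(x')\big)\,d\pi=\int\big(a(x)-b(x')\big)\,d\pi^*\le\pi^*\big(|x'-x|>2R\big)\le e^{-R^2/2}\|s_0+s_1\|_\infty.$$
Thus $\mathrm{def}_{2K}(a,b)\le e^{-R^2/2}$. By Lemma 6.1(a),
$$\mathsf{AR}^*\le\mathbb E\max\{|a(x)-y|,|b(x)-y|\}+e^{-R^2/2}.$$
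The expectation is the risk of $g$ against $K_R$. By Lemma 6.3(b) and clipping, its infimum over $g$ is $\mathsf{AR}^*_R$.

**Part (b): the convex program.** Let $H(w)=\max_{\delta\in K_R}\langle w,\delta\rangle$. This function is convex, is $R$-Lipschitz for $|\cdot|$, and satisfies $H\le\varepsilon\|\cdot\|_*$. Define
$$J(u)=\mathbb E\max_\pm|u_{\pm1}(x)-y|+\int_{-1}^1\mathbb E\big(H(\nabla u_t)-\partial_tu_t\big)_+\,dt.$$
By Theorem 3.2 for $K_R$ and part (a), every profile satisfies
$$J(u)\ge\mathsf{AR}^*_R\ge\mathsf{AR}^*-\zeta.\tag{6.7}$$

Let $N=\lceil4R^2/(\tau\zeta^2)\rceil$ and $t_j=-1+2j/N$ for $0\le j\le N$. Let $\mathcal U$ consist of the profiles that are affine in $t$ on each $I_j=[t_j,t_{j+1}]$ and whose nodes $u_{t_j}$ are polynomials of degree at most $D$ with $\|u_{t_j}\|_2\le1$. We show that
$$\min_{\mathcal U}J\le\mathsf{AR}^*+4\zeta\qquad\text{for some }D=O\Big(\frac1\tau\log\frac1{\tau\zeta}\Big).\tag{6.8}$$

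We use the Hermite expansion $f=\sum_kf_k$, for which $T_\tau f_k=e^{-k\tau}f_k$ and $\mathbb E|\nabla f|^2=\sum_kk\|f_k\|_2^2$. Let $\Pi$ be the projection onto degrees greater than $D$. Since $ke^{-k\tau}\le1/\tau$,
$$\mathbb E|\nabla T_\tau f|^2\le\frac{\|f\|_2^2}\tau,\qquad\|\Pi T_\tau f\|_2\le e^{-\tau D}\|f\|_2,\qquad\mathbb E|\nabla\Pi T_\tau f|^2\le\frac{e^{-\tau D}}\tau\|f\|_2^2.\tag{6.9}$$

*Smoothing.* Take a Lipschitz $g$ with values in $[0,1]$ and $\mathsf{AR}(g)\le\mathsf{AR}^*+\zeta$. Let $U$ be its envelope profile for $K$, and put $v_t=T_\tau U_t$. Since $e^{-\tau}K\subset K$, the profile $v$ inherits (6.3). Hence $H(\nabla v_t)\le\partial_tv_t$ almost everywhere. Also $0\le v_{-1}\le v_1\le1$. By self-adjointness of $T_\tau$,
$$J(v)=\mathbb E\big[\eta(1-v_{-1})+(1-\eta)v_1\big]=\mathsf{AR}(g)+\mathbb E\big[(T_\tau\eta-\eta)(1-U_{-1}-U_1)\big]\le\mathsf{AR}^*+2\zeta.$$

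*Discretizing $t$.* Let $\bar v$ interpolate the nodes $v_{t_j}$ linearly. Put $\Delta_j=U_{t_{j+1}}-U_{t_j}$, so that $\Delta_j\ge0$ and $\sum_j\Delta_j\le1$. For $t\in I_j$ and almost every $x$,
$$\partial_t\bar v_t=\frac N2\int_{I_j}\partial_sv_s\,ds\ge\frac N2\int_{I_j}H(\nabla v_s)\,ds\ge H(\nabla\bar v_t)-\frac{RN}2\int_{I_j}|\nabla(\bar v_t-v_s)|\,ds.$$
For $s,t\in I_j$, the difference $\bar v_t-v_s$ is $T_\tau$ applied to a function bounded in absolute value by $\Delta_j$. By (6.9) and $\Delta_j^2\le\Delta_j$, we get $\mathbb E|\nabla(\bar v_t-v_s)|\le(\mathbb E\Delta_j/\tau)^{1/2}$. The second term of $J(\bar v)$ is thus at most
$$\frac{2R}{N\sqrt\tau}\sum_{j<N}(\mathbb E\Delta_j)^{1/2}\le\frac{2R}{\sqrt{N\tau}}\le\zeta.$$
The first term is unchanged, so $J(\bar v)\le\mathsf{AR}^*+3\zeta$.

*Truncating the degree.* Subtract $\Pi v_{t_j}$ from each node. The resulting profile lies in $\mathcal U$. By (6.9), the value of $J$ increases by at most
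$$2e^{-\tau D}+2Ne^{-\tau D}+2R\,\tau^{-1/2}e^{-\tau D/2}.$$
This is at most $\zeta$ for a suitable $D=O(\tau^{-1}\log(1/(\tau\zeta)))$, which proves (6.8).

**Part (b): solving the program.** Let $\Phi(x)$ be the vector of the $M\le(d+1)^D$ orthonormal Hermite polynomials of degree at most $D$. In Hermite coefficients, $\mathcal U$ is a product of $N+1$ Euclidean unit balls. We have $J=\mathbb EF$, where $F$ is (3.3) with $H$ in place of $\varepsilon\|\cdot\|_*$.

As a function of the coefficients, $F$ is convex, is at most one at the origin, and has Lipschitz constant at most
$$\Lambda(x)=(1+2N)|\Phi(x)|+2R\,\|\nabla\Phi(x)\|_{\rm F}.$$
Since $\mathbb E|\Phi|^2=M$ and $\mathbb E\|\nabla\Phi\|_{\rm F}^2\le DM$, we have $\mathbb E\Lambda^2=O((N^2+R^2D)M)$. A subgradient of $F$ requires one linear maximization over $K_R$.

After $n$ steps of projected stochastic subgradient descent with the standard step size, the averaged iterate $\hat u$ satisfies [NJLS09, Section 2.2]
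$$\mathbb EJ(\hat u)-\min_{\mathcal U}J\le\mathrm{diam}(\mathcal U)\,(\mathbb E\Lambda^2/n)^{1/2}.$$
By Markov's inequality, a number of steps polynomial in $M,N,D,1/\zeta$ gives $J(\hat u)\le\min_{\mathcal U}J+\zeta$ with probability at least $0.95$.

On $\mathcal U$ we have $\mathbb EF^2\le2+2(N+1)\mathbb E\Lambda^2$. By Chebyshev's inequality, polynomially many fresh samples estimate $J(\hat u)$ within $\zeta$ with probability at least $0.95$. On both events, (6.7) and (6.8) place the estimate in $[\mathsf{AR}^*-2\zeta,\mathsf{AR}^*+6\zeta]$. Finally, $N$ and $1/\zeta$ are at most $2^{O(D)}$, so the total cost is $(d+1)^{O(D)}$. ∎

## References

[ACW18] A. Athalye, N. Carlini, D. Wagner, *Obfuscated gradients give a false sense of security*, ICML, 2018.

[AGS08] L. Ambrosio, N. Gigli, G. Savaré, *Gradient flows in metric spaces and in the space of probability measures*, 2nd ed., Birkhäuser, 2008.

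[BCM19] A. N. Bhagoji, D. Cullina, P. Mittal, *Lower bounds on adversarial robustness from optimal transport*, NeurIPS, 2019.

[BDMZ20] A. Blum, T. Dick, N. Manoj, H. Zhang, *Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images*, JMLR, 2020.

[BGM23] L. Bungert, N. García Trillos, R. Murray, *The geometry of adversarial training in binary classification*, Information and Inference, 2023.

[BM94] R. Brockett, P. Maragos, *Evolution equations for continuous-scale morphological filtering*, IEEE Trans. Signal Processing, 1994.

[BS24] L. Bungert, K. Stinson, *Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning*, arXiv:2211.15223, version of January 2024.

[CGH04] D. Cordero-Erausquin, W. Gangbo, C. Houdré, *Inequalities for generalized entropy and optimal transportation*, Contemp. Math. 353, 2004.

[CMS01] D. Cordero-Erausquin, R. McCann, M. Schmuckenschläger, *A Riemannian interpolation inequality à la Borell, Brascamp and Lieb*, Invent. Math., 2001.

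[CMS16] P. Cardaliaguet, A. Mészáros, F. Santambrogio, *First order mean field games with density constraints: pressure equals price*, SIAM J. Control Optim., 2016.

[DHHR23] E. Dobriban, H. Hassani, D. Hong, A. Robey, *Provable tradeoffs in adversarially robust classification*, IEEE Trans. Inform. Theory, 2023.

[DWR20] C. Dan, Y. Wei, P. Ravikumar, *Sharp statistical guarantees for adversarially robust Gaussian classification*, ICML, 2020.

[Fed69] H. Federer, *Geometric measure theory*, Springer, 1969.

[Fer24] R. Ferreira Pinto Jr., *Directed isoperimetry and monotonicity testing: a dynamical approach*, arXiv:2404.17882, 2024.

[FKV20] V. Feldman, P. Kothari, J. Vondrák, *Tight bounds on $\ell_1$ approximation and learning of self-bounding functions*, Theoret. Comput. Sci., 2020.

[FN24] N. Frank, J. Niles-Weed, *Existence and minimax theorems for adversarial surrogate risks in binary classification*, JMLR, 2024.

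[FO19] C. Finlay, A. Oberman, *Scaleable input gradient regularization for adversarial robustness*, arXiv:1905.11468, 2019.

[GG22] C. García Trillos, N. García Trillos, *On the regularized risk of distributionally robust learning over deep neural networks*, Res. Math. Sci., 2022.

[GM96] W. Gangbo, R. McCann, *The geometry of optimal transportation*, Acta Math., 1996.

[GSS15] I. Goodfellow, J. Shlens, C. Szegedy, *Explaining and harnessing adversarial examples*, ICLR, 2015.

[HA17] M. Hein, M. Andriushchenko, *Formal guarantees on the robustness of a classifier against adversarial manipulation*, NeurIPS, 2017.

[JS12] C. Jimenez, F. Santambrogio, *Optimal transportation for a quadratic cost with convex constraints and applications*, J. Math. Pures Appl., 2012.

[JSH20] A. Javanmard, M. Soltanolkotabi, H. Hassani, *Precise tradeoffs in adversarial training for linear regression*, COLT, 2020.

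[KBD+17] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer, *Reluplex: an efficient SMT solver for verifying deep neural networks*, CAV, 2017.

[KOS08] A. Klivans, R. O'Donnell, R. Servedio, *Learning geometric concepts via Gaussian surface area*, FOCS, 2008.

[LMV26] J. Lange, C. Marcussen, A. Vasilyan, *Geometrically constrained learning I: agnostically learning adversarially robust classifiers*, arXiv:2611.27852, 2026.

[Loe06] G. Loeper, *Uniqueness of the solution to the Vlasov–Poisson system with bounded density*, J. Math. Pures Appl., 2006.

[McC97] R. McCann, *A convexity principle for interacting gases*, Adv. Math., 1997.

[MFUF19] S.-M. Moosavi-Dezfooli, A. Fawzi, J. Uesato, P. Frossard, *Robustness via curvature regularization, and vice versa*, CVPR, 2019.

[MMS+18] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu, *Towards deep learning models resistant to adversarial attacks*, ICLR, 2018.

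[MN22] T. Milne, A. Nachman, *Wasserstein GANs with gradient penalty compute congested transport*, COLT, 2022.

[NJLS09] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim., 2009.

[PJ20] M. S. Pydi, V. Jog, *Adversarial risk via optimal transport and optimal couplings*, ICML, 2020.

[RD18] A. Ross, F. Doshi-Velez, *Improving the adversarial robustness and interpretability of deep neural networks by regularizing their input gradients*, AAAI, 2018.

[RZBS23] A. Ribeiro, D. Zachariah, F. Bach, T. Schön, *Regularization properties of adversarially-trained linear regression*, NeurIPS, 2023.

[San09] F. Santambrogio, *Absolute continuity and summability of transport densities: simpler proofs and new estimates*, Calc. Var. PDE, 2009.

[SZS+14] C. Szegedy et al., *Intriguing properties of neural networks*, ICLR, 2014.

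[Ton52] H. Tong, *Some characterizations of normal and perfectly normal spaces*, Duke Math. J., 1952.

[Vil09] C. Villani, *Optimal transport: old and new*, Springer, 2009.

## Appendix A. Proof of Lemma 6.2

We use three standard facts.

1. *Kantorovich duality* [Vil09, Theorem 5.10]. For a continuous cost $c(x'-x)$ and two measures of equal mass on a compact set $S$, an optimal coupling exists. There is a continuous $\psi$ on $S$ such that, with $\varphi(x)=\max_{x'\in S}\{\psi(x')-c(x'-x)\}$, we have $\varphi(x)+c(x'-x)=\psi(x')$ on its support.
2. *Alexandrov's theorem* [Vil09, Theorem 14.25]. At almost every point, a locally semiconvex function has a second-order Taylor expansion with a symmetric Hessian, and its gradient, where defined, has the corresponding first-order expansion.
3. *Area formula* [Fed69, 3.1.8 and 3.2.5]. Let $E\subset\mathbb R^d$ be Borel, and let $T:E\to\mathbb R^d$ be differentiable relative to $E$ at each of its points. Then $\int_Ef(T(x))\,|\det DT(x)|\,dx=\int f(z)\,\#T^{-1}(z)\,dz$ for Borel $f\ge0$.

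**Smooth costs.** Let $c$ be a $C^2$ function with $\nabla^2c\succeq I$. Let $\gamma$ be an optimal coupling of $s_0\mu$ and $s_1\mu$ for the cost $c(x'-x)$. We first prove (a) and (b) for $\gamma$, ignoring the constraint $x'-x\in L$. Write $f_i=s_i\rho$ for $i=0,1$.

The potential $\varphi$ is defined on all of $\mathbb R^d$. It is locally semiconvex, since $c$ is $C^2$ and $S$ is compact. Choose a Borel set $E$ of full $s_0\mu$-measure, inside the first projection of $\operatorname{supp}\gamma$, on which Alexandrov's theorem applies.

If $(x,x')\in\operatorname{supp}\gamma$ and $x\in E$, then $\varphi+c(x'-\cdot)$ is minimized at $x$. Hence
$$\nabla\varphi(x)=\nabla c(x'-x),\qquad\nabla^2\varphi(x)+C\succeq0,\quad\text{where }C=\nabla^2c(x'-x).$$
The map $\nabla c$ is a $C^1$ diffeomorphism of $\mathbb R^d$. So $x'=T(x):=x+(\nabla c)^{-1}(\nabla\varphi(x))$, and $T$ is differentiable relative to $E$, with
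$$DT=C^{-1}(C+\nabla^2\varphi).$$
This matrix is similar to a positive semidefinite one, so its eigenvalues $\lambda_i$ are real and nonnegative. Put $T_\theta=(1-\theta)\mathrm{Id}+\theta T$ and $J_\theta=\det DT_\theta$. For $\theta\in(0,1)$, the weighted arithmetic–geometric mean inequality gives
$$J_\theta=\prod_i(1-\theta+\theta\lambda_i)\ge J_1^\theta,\qquad J_\theta>0.\tag{A.1}$$

The map $T_\theta$ is injective on $E$. To see this, suppose $(x,x+z)$ and $(\tilde x,\tilde x+\tilde z)$ lie in $\operatorname{supp}\gamma$ and $x+\theta z=\tilde x+\theta\tilde z$. By duality, exchanging the two destinations cannot lower the cost, so
$$c(z)+c(\tilde z)\le c\big((1-\theta)z+\theta\tilde z\big)+c\big(\theta z+(1-\theta)\tilde z\big).$$
Strict convexity forces $z=\tilde z$, and then $x=\tilde x$.

By the area formula, the image of $s_0\mu$ under $T_\theta$ has a Lebesgue density $f_\theta$ with $f_\theta(T_\theta x)=f_0(x)/J_\theta(x)$. It is supported in $S\subset\Omega$, so we may set $s_\theta=f_\theta/\rho$. For every Borel $E'\subset E$, the area formula also gives
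$$\int_{E'}f_0\le\int_{T(E')}f_1\le\int_{E'}f_1(T(x))\,J_1(x)\,dx.$$
Thus $f_0\le(f_1\circ T)J_1$ almost everywhere on $E$. Write $x_\theta=(1-\theta)x+\theta x'$. Combining these facts with (A.1),
$$f_\theta(x_\theta)\le f_0(x)^{1-\theta}f_1(x')^\theta\qquad\text{for $\gamma$-almost every }(x,x').$$

On the other hand,
$$\rho(x_\theta)\ge\rho(x)^{1-\theta}\rho(x')^\theta\,e^{\alpha\theta(1-\theta)|x'-x|^2/2},$$
with $\alpha=0$ for any log-concave density and $\alpha=1$ for the standard Gaussian. Dividing the two inequalities yields, $\gamma$-almost everywhere,
$$s_\theta(x_\theta)\,e^{\alpha\theta(1-\theta)|x'-x|^2/2}\le s_0(x)^{1-\theta}s_1(x')^\theta.\tag{A.2}$$

For $q=\infty$, (A.2) gives (a) directly. For $q<\infty$,
$$\|s_\theta\|_q^q=\int s_\theta(x_\theta)^{q-1}d\gamma\le\int\big((1-\theta)s_0(x)^{q-1}+\theta s_1(x')^{q-1}\big)\,d\gamma=(1-\theta)\|s_0\|_q^q+\theta\|s_1\|_q^q.$$
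For (b), take $\theta=\frac12$ in (A.2) and use
$$\int s_{1/2}(x_{1/2})^{-1}\,d\gamma=\mu(s_{1/2}>0)\le1.$$

**Enforcing the constraint.** Let $(w_j)$ be dense in the Euclidean unit sphere, and set
$$h(z)=\sum_{j\ge1}2^{-j}\Big(\langle w_j,z\rangle-\max_{z'\in L}\langle w_j,z'\rangle\Big)_+^3.$$
This function is convex, nonnegative and $C^2$, and it vanishes exactly on $L$. Let $\gamma_n$ be optimal for the cost $c_n(z)=|z|^2/2+nh(z)$. Comparison with the given plan $\pi$ shows that
$$n\int h(x'-x)\,d\gamma_n\le\frac12\int|x'-x|^2\,d\pi<\infty.$$
Let $\pi^*$ be a weak limit point of $(\gamma_n)$ on $S\times S$. It has the same marginals, and $\int h(x'-x)\,d\pi^*=0$. Hence it is an $L$-plan.

The integrand in (b) is continuous on $S\times S$, so (b) passes to the limit. For (a), let $N_\theta$ be the asserted bound on $\|s_\theta\|_q$. For every $f\in C(S)$ we have $\left|\int f(x_\theta)\,d\gamma_n\right|\le N_\theta\|f\mathbb 1_S\|_p$, and this also passes to the limit. By $L^p$ duality, the image of $\pi^*$ has a density with respect to $\mu$ of $L^q$ norm at most $N_\theta$. ∎

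## Appendix B. Proof of Lemma 6.3

(a) Let $g^+(x)$ and $g^-(x)$ be the supremum and infimum of $g$ on the open $\varepsilon$-ball around $x$. These functions are bounded and semicontinuous. Let $k_n$ be standard nonnegative mollifiers and put $g_n=g*k_n$. Each $g_n$ is Lipschitz and bounded by $\sup|g|$. For $\|\delta\|<\varepsilon$, and hence for all $\delta\in K$ by continuity,
$$(g^-*k_n)(x)\le g_n(x+\delta)\le(g^+*k_n)(x).$$
By Lebesgue's differentiation theorem, $g*k_n\to g$ and $g^\pm*k_n\to g^\pm$ almost everywhere. This proves (a).

(b) Suppose first that $g$ is bounded. By continuity and quasi-convexity, the maximum of $\ell(\cdot,y)$ on $[\inf_{x+K}g,\ \sup_{x+K}g]$ equals $\sup_{\delta\in K}\ell(g(x+\delta),y)$. Since $\mu$ is absolutely continuous, part (a) and dominated convergence give $\mathsf{SR}(g_n)\to\mathsf{SR}(g)$ and $\limsup_n\mathsf{AR}(g_n)\le\mathsf{AR}(g)$.

In general, let $g^M$ be $g$ clipped to $[-M,M]$. Since $g^M$ lies between $0$ and $g$, quasi-convexity gives
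$$\sup_{\delta\in K}\ell(g^M(x+\delta),y)\le\max\Big\{\ell(0,y),\ \sup_{\delta\in K}\ell(g(x+\delta),y)\Big\}\in L^p.$$
Clipping introduces only the values $\pm M$. If $g$ is bounded above on $x+K$, the value $M$ does not occur there for large $M$. If it is not, we use that a quasi-convex function on $\mathbb R$ is monotone near $+\infty$. This gives $\lim_{M\to\infty}\ell(M,y)\le\sup_{\delta\in K}\ell(g(x+\delta),y)$. The same argument applies to $-M$.

The reverse Fatou lemma now gives $\limsup_M\mathsf{AR}(g^M)\le\mathsf{AR}(g)$, and dominated convergence gives $\mathsf{SR}(g^M)\to\mathsf{SR}(g)$. Apply the bounded case to $g^M$ for large $M$. ∎
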